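\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title{Summation of the Virial Expansion for Time-Reversal Invariant Insulators with Weak Long-Range Hopping at Small Energy Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study real symmetric almost diagonal Gaussian random matrices on $\Z^d$ with hopping amplitudes of size $B|i-j|^{-\alpha}e^{-\kappa|i-j|}$, where $\alpha>d$, $\kappa\ge0$, and $B$ is small but fixed. We prove that, at small energy separation $\omega$, local correlations of two eigenfunctions are given by a two-level formula for dressed levels. The error bound includes all orders of the virial expansion, holds at each pair of energies, and is uniform in the matrix size. For $\kappa=0$ and every $\alpha>d$, the correlation function of the local density of states is asymptotic to the two-level term of Kronm\"uller, Yevtushenko and Cuevas, renormalized by the exact density of states and inverse participation ratio. For sufficiently large $\alpha$ we also obtain the spectral correlation function in the regime of level repulsion ($\kappa=0$), and Mott's law for the conductivity with its constant ($\kappa>0$, $d\ge2$). The critical ensemble $\alpha=d$ is not covered.
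\end{abstract}

\section{Introduction}

Gaussian random matrices whose off-diagonal entries are small and decay away from the diagonal are standard models of strongly disordered quantum systems. The best known example is the power law banded random matrix theory (PLBRMT) \cite{MFDQS}, with hopping amplitudes of size $B|i-j|^{-\alpha}$. In $d$ dimensions it is expected to be critical at $\alpha=d$, and it is an insulator for $\alpha>d$ and small $B$ \cite{AM}. This insulator, and a variant with an exponential cut-off, were proposed in \cite{CK} as models of the localized side of the Anderson transition.

The main analytical tool for such ensembles is the virial expansion (VE) in the number of interacting levels \cite{YK,YO}. For the orthogonal class, Kronm\"uller, Yevtushenko and Cuevas \cite{KYC} calculated the two-level term of the two point functions for a generic variance profile, in a saddle point approximation. Later work treated the next term for the unitary critical ensemble \cite{KOY} and the density correlations \cite{KYSC}. Resonant pairs were also used for the level statistics of systems with power law hopping \cite{TQS}. These calculations keep finitely many levels and give no bound on the rest. At fixed $B$ the rest is not negligible, even as the energy separation $\omega$ tends to zero, because each level of a distant resonant pair is also mixed with its own neighbours.

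The idea that small $\omega$ is governed by hybridized pairs of localized states is due to Mott \cite{Mott}. It was developed heuristically in \cite{KLP,ISOF}, and it predicts a conductivity of order $\omega^2\ln^{d+1}(1/\omega)$. The closest rigorous results concern the Anderson model. Klein, Lenoble and M\"uller \cite{KLM} proved an upper bound of order $\omega^2\ln^{d+2}(1/\omega)$ for the frequency-averaged conductivity. Bellissard and Hislop \cite{BH} proved that correlation functions are smooth at strong disorder, away from coinciding energies. Recent rigorous work on the PLBRMT concerns localization lengths \cite{FYY}.

In this paper we control the sum of all orders of the VE for hopping amplitudes $B|i-j|^{-\alpha}e^{-\kappa|i-j|}$ with $\alpha>d$ and small fixed $B$. The outcome is a two-level formula in which the two sites are replaced by two independent localized states (Theorem~\ref{main}). For the PLBRMT with any $\alpha>d$ it shows that, as $\omega\to0$, the higher orders change the local density of states (LDOS) correlator of \cite{KYC} in just two ways. The density of states becomes the exact one, and the mean inverse participation ratio appears as a factor. For sufficiently large $\alpha$ we show that this factor is absent from the spectral correlator in the regime of level repulsion. For large $\alpha$, $\kappa>0$ and $d\ge2$ we prove Mott's law with its constant, without averaging over the frequency.

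Section 2 contains the definitions and the localization estimates. Section 3 expresses the correlation functions through a Gaussian quadratic form, and Section 4 reduces this form to two levels. The generic result is stated and proved in Section 5 and applied in Sections 6 and 7. The localization estimates are proved in the Appendix.

\section{Main Definitions}

Let $\Lambda\subset\Z^d$ be finite, with $0\in\Lambda$. The real symmetric matrix $H$ on $\Lambda$ has centred Gaussian entries, independent up to symmetry, with
\begin{equation}
\av{H_{ij}^2}=\sigma_{i-j}^2,\qquad \sigma_0=1,\qquad \sigma_k=B|k|^{-\alpha}e^{-\kappa|k|}\quad(k\ne0),
\end{equation}
where $\alpha>d$, $\kappa\ge0$ and $B>0$. We put $V_i=H_{ii}$. All vector norms are Euclidean and $\hat u=u/|u|$. The centred normal density of variance $\varsigma^2$ is $\gamma_\varsigma$, and $\gamma=\gamma_1$.

Take energies $E>E'$ with small difference $\omega=E-E'$, and define the resonance length $r$ by
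\begin{equation}
Br^{-\alpha}e^{-\kappa r}=\omega .
\end{equation}
Let $(E_a,\psi^a)$ be the normalized eigenpairs of $H$. For a bounded function $F(\psi,\phi)$ which is even in each argument, we define
\begin{equation}
\cP[F]=\Big\langle\sum_{a\ne b}F(\psi^a,\psi^b)\,\delta(E-E_a)\,\delta(E'-E_b)\Big\rangle .
\end{equation}
This is a continuous function of $(E,E')$, because the joint density of eigenvalues and eigenvectors is a Vandermonde factor times a nondegenerate Gaussian. The LDOS, spectral and dipole correlation functions are
\begin{equation}
\mathcal C=\cP[\psi_0^2\phi_0^2],\qquad \mathcal R=\cP[1],\qquad
\mathcal M=\frac1{|\Lambda|}\,\cP\Big[\Big(\sum_j j_1\psi_j\phi_j\Big)^2\Big].
\end{equation}
Up to normalization and disconnected parts, $\mathcal C$ and $\mathcal R$ are the functions $C_2$ and $R_2$ of \cite{KYC}. The disconnected part of $\mathcal C$ is bounded and does not affect our asymptotics.

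\subsection{Dressed Levels}

For $p\in S\subset\Lambda$ and real $z$, let $u^{S,p}(z)$ be the vector supported in $S$ which equals $1$ at $p$ and solves $(H_S-z)u=0$ on $S\setminus p$. Put $A^{S,p}(z)=z-\sum_{j\ne p}H_{pj}u_j^{S,p}(z)$. Neither quantity depends on $V_p$, and $u^{S,p}(z)$ is an eigenvector of $H_S$ exactly when $V_p=A^{S,p}(z)$. The resolvent identity gives
\begin{equation}\label{Adiff}
A^{S,p}(z)-A^{S,p}(z')=(z-z')\,u^{S,p}(z)\cdot u^{S,p}(z').
\end{equation}
The substitution $V_p=A^{S,p}(z)$ therefore yields the spectral averaging formula (cf.\ \cite{SW}) for the eigenpairs $(e_a,\chi^a)$ of $H_S$:
\begin{equation}\label{SA}
\Big\langle\sum_a(\chi^a_p)^2F(H,e_a)\Big\rangle=\int dz\,\Big\langle\gamma\big(A^{S,p}(z)\big)\,F(H,z)\big|_{V_p=A^{S,p}(z)}\Big\rangle .
\end{equation}

For $k\in\Lambda\setminus0$ we use two sets of variables. The exact ones are
\begin{equation}
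U(z)=u^{\Lambda\setminus k,0}(z),\quad W(z)=u^{\Lambda\setminus0,k}(z),\quad
t(z)=\sum_jU_j(z)H_{jk}=\sum_jH_{0j}W_j(z).
\end{equation}
To define the local ones, let $S_k$ and $S_k'$ consist of the sites of $\Lambda$ within distance $|k|/3$ of $0$ and of $k$ respectively. Put
\begin{equation}\label{local}
\begin{gathered}
u=u^{S_k,0}(E),\qquad v=u^{S_k',k}(E),\qquad w_k=\gamma\big(A^{S_k,0}(E)\big)\,\gamma\big(A^{S_k',k}(E)\big),\\
\tilde t=u\cdot Hv,\qquad T=\hat u\cdot H\hat v,\qquad \varsigma_k^2=\sum_{i,j}\sigma_{i-j}^2\,\hat u_i^2\hat v_j^2 .
\end{gathered}
\end{equation}
The dressed levels $u$ and $v$ are independent and have disjoint supports. Given $H_{S_k}$ and $H_{S_k'}$, their coupling $T$ is a centred Gaussian of variance $\varsigma_k^2$.

\subsection{Localization Estimates}

We fix
\[
s=\frac{\alpha+d}{2\alpha}\in(\tfrac12,1),\qquad \beta=\alpha s-d=\frac{\alpha-d}2 .
\]
Constants $C$ depend only on $d,\alpha,\kappa,B$. The letter $c$ denotes exponents in $(0,1]$ which depend only on $\alpha/d$ and stay bounded away from zero for $\alpha\ge2d$. Both may change from line to line.

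\begin{lemma}\label{loc}
There is $B_0(d,\alpha)\in(0,1]$ such that the following hold for $B\le B_0$.
\begin{enumerate}
\item[(a)] $\langle|u_j^{S,p}(z)|^s\rangle\le C\sigma_{j-p}^s$ and $\langle|t(z)|^s+|\tilde t|^s\rangle\le C\sigma_k^s$, with $C$ independent of $B$.
\item[(b)] If $S$ and $S'$ coincide within distance $\ell\in[1,\infty]$ of $p$, and $|z-z'|\le1$, then
\[
\big\langle|u^{S,p}(z)-u^{S',p}(z')|^s\big\rangle\le C\big(\ell^{-\beta}+|z-z'|^{s/2}\big)^c .
\]
\item[(c)] $\langle|t(z)-\tilde t|^s\rangle\le C\sigma_k^s\,(|k|^{-\beta}+\omega^{s/2})^c$ for $z\in[E',E]$.
\end{enumerate}
\end{lemma}

From now on $B\le B_0$, so that $\omega\le r^{-\alpha}$. Let $h=(H_{0j})_{j\ne0}$, and let $\av{\cdot}_h$ be the average over $h$ alone. Since $t(z)$ and the components of $U(z)$ away from $0$ are linear in $h$, part (a) implies
\begin{equation}\label{mom}
\Big\langle\av{t(z)^2}_h^{s/2}\Big\rangle\le C\sigma_k^s,\qquad
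\Big\langle\av{|U(z)|^2}_h^{s/2}\Big\rangle\le C,\qquad
\av{(\varsigma_k/\sigma_k)^{\pm s}}\le C .
\end{equation}
The last bound uses $|T|\le|\tilde t|$ and $\varsigma_k\ge\sigma_k/(|u||v|)$.

We have $\sigma_k/\omega\le(r/|k|)^\alpha$ for $|k|\ge r$, and the reverse inequality for $|k|\le r$. Splitting the following sum at $|k|=ry^{-1/(\alpha s)}$ gives
\begin{equation}\label{sum}
\sum_{k\ne0}\min\{y,(\sigma_k/\omega)^s\}\le Cr^dy^c,\qquad 0<y\le1 .
\end{equation}

\section{Cavity Representation of the Two Point Function}

We call $H_{\Lambda\setminus0}$ the cavity matrix and denote its eigenpairs by $(e_a,\chi^a)$. It is independent of $h$. Put
\[
\xi=u^{\Lambda,0}(E),\qquad \xi'=u^{\Lambda,0}(E'),\qquad A=A^{\Lambda,0}(E),\qquad X(e)=(E-e)(e-E').
\]
Then $\xi=\delta_0+(E-H_{\Lambda\setminus0})^{-1}h$, and similarly for $\xi'$. Hence
\begin{equation}\label{Q}
Q\equiv\xi\cdot\xi'=1-\sum_a\frac{(h\cdot\chi^a)^2}{X(e_a)},\qquad
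\xi-\xi'=\omega\sum_a\frac{h\cdot\chi^a}{X(e_a)}\,\chi^a .
\end{equation}
By (\ref{Adiff}), one can tune $V_0$ so that both $\xi$ and $\xi'$ are eigenvectors exactly when $Q=0$. We therefore need the density of the Gaussian quadratic form $Q$ at zero, with bounds independent of the number of variables. We obtain them by the integration by parts familiar from Malliavin calculus \cite{Nualart}, with a vector field adapted to the negative part of the form.

\begin{lemma}\label{dens}
Let $Q=1+\sum_i\lambda_i\zeta_i^2$, with finitely many independent standard Gaussians $\zeta_i$. Put
\[
\mu_i=\min\{1,\max\{-\lambda_i,0\}\},\qquad \nu=\sum_i\mu_i^{s/2},\qquad \cL=\sum_i\mu_i^{s/4}\zeta_i\frac{\partial}{\partial\zeta_i}.
\]
Let $\Psi(\zeta)$ be bounded and locally Lipschitz, with polynomially bounded gradient, and let $\|\Psi\|_*=\|\Psi\|_{L^4}+\|\cL\Psi\|_{L^4}$. Then the measure $\av{\Psi;\,Q\in dy}$ has a continuous density $p_\Psi$ on $y<1/2$, and
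\begin{equation}\label{pbound}
|p_\Psi(y)|\le C\|\Psi\|_*\,\nu^{1/(2-s)},\qquad |p_\Psi(y)-p_\Psi(0)|\le C\|\Psi\|_*\,\nu\,|y|^{1-s}.
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
\Xi=\sum_i\mu_i^{s/4}|\lambda_i|\zeta_i^2,\qquad D=\sum_i\mu_i^{s/4}(\zeta_i^2-1),\qquad N=\sum_i\mu_i^{s/2}\zeta_i^2 .
\]
Then $\cL Q=-2\Xi$, $0\le\cL\Xi\le2\Xi$ and $\av{\cL F}=\av{DF}$. In every $L^q$ with $q<\infty$ we have $\|D\|\le C_q\nu^{1/2}$ and $\|N\|\le C_q\nu$.

On $\{Q\le1/2\}$ the negative terms of $Q$ have total modulus at least $1/2$. Those with $|\lambda_i|<\lambda_*=(1+4N)^{-2/(2-s)}$ contribute at most $\lambda_*^{1-s/2}N\le1/4$. Thus, on this event,
\[
\Xi\ge\tfrac14\lambda_*^{s/4}=\tfrac14(1+4N)^{-s/(4-2s)} .
\]
Since $\frac12+\frac s{4-2s}=\frac1{2-s}$, we obtain for $\nu\ge1$
\begin{equation}\label{Xi}
\big\|\mathbf 1_{Q\le1/2}\,(1+|D|)/\Xi\big\|_{L^4}\le C\nu^{1/(2-s)} .
\end{equation}
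If $\nu<1$, then all $\mu_i<1$ and $\mathbf 1_{Q\le1/2}\le2N$. The left side is then at most $C\nu$, so (\ref{Xi}) holds again.

Let $\varphi$ be a test function supported in $(-\infty,1/2)$. We have $\cL\int_Q^\infty\varphi=2\Xi\,\varphi(Q)$. Integration by parts in $\av{\varphi(Q)\Psi}$ gives
\[
p_\Psi(y)=\av{\mathbf 1_{Q\le y}\,\frac{D\Psi-\cL\Psi+\Psi\,\cL\Xi/\Xi}{2\Xi}} .
\]
By (\ref{Xi}), the fraction has norm at most $C\|\Psi\|_*\nu^{1/(2-s)}$ in $L^2(Q\le1/2)$. This proves the first bound. Taking $\Psi=1$, the probability that $Q$ lies between $y$ and $y'$ is at most $C\nu^{1/(2-s)}|y-y'|$. Continuity and the second bound follow from the Cauchy--Schwarz inequality and $\min\{1,x\}^{1/2}\le x^{1-s}$.
\end{proof}

We apply Lemma~\ref{dens} to (\ref{Q}) at fixed cavity matrix, writing $h$ as a linear function of standard Gaussians in which $Q$ is diagonal. Then $\nu$ and $p_\Psi$ are functions of the cavity matrix. Note that $\cL h$ is a Gaussian vector whose covariance is at most that of $h$.

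\begin{lemma}\label{rep}
We have $\av\nu\le C\omega r^d$. If $f$ is bounded and continuous and $\Psi=\gamma(A)f(\xi,\xi')$ is as in Lemma~\ref{dens}, then for almost all $(E,E')$ with small $\omega$
\begin{equation}\label{cav}
\cP\big[\psi_0^2\phi_0^2\,f(\psi/\psi_0,\phi/\phi_0)\big]=\omega^{-1}\av{p_\Psi(0)} .
\end{equation}
\end{lemma}

\begin{proof}
Only levels $e_a\in(E',E)$ give negative terms in $Q$, and each such term has rank one. Rotfel'd's inequality \cite{Bhatia} states that $\operatorname{Tr}F(M_1+M_2)\le\operatorname{Tr}F(M_1)+\operatorname{Tr}F(M_2)$ for positive semidefinite $M_1,M_2$ and concave nondecreasing $F$ with $F(0)=0$. Together with the min-max principle it gives
\[
\nu\le\sum_{e_a\in(E',E)}\min\big\{1,\av{(h\cdot\chi^a)^2}_h/X(e_a)\big\}^{s/2}.
\]
Insert $\sum_k(\chi_k^a)^2=1$ and use (\ref{SA}) at the site $k$ of $\Lambda\setminus0$. The eigenvector becomes $\hat W(e)$, and $|h\cdot\hat W(e)|\le|t(e)|$. By (\ref{mom}), the $k$-th term is at most $C\omega\min\{1,(\sigma_k/\omega)^s\}$. Now (\ref{sum}) gives the first claim.

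For the second claim, integrate the left side of (\ref{cav}) against a test function of $(E,E')$ supported off the diagonal, and apply (\ref{SA}) at the site $0$ to the level $E$. The remaining sum runs over the roots $E'$ of $A^{\Lambda,0}(E')=A$, with weights $\phi_0^2=1/\partial_{E'}A^{\Lambda,0}(E')$. It is the limit of the $E'$-integral with an approximate delta function of $A-A^{\Lambda,0}(E')=\omega Q$. The convergence is bounded, because the weights sum to one for every value of $V_0$. On the other hand, averaging the same approximation over $h$ gives a quantity which tends to $p_\Psi(0)/\omega$ and is bounded by $C\sup|f|\,\nu^{1/(2-s)}/\omega$. Dominated convergence proves (\ref{cav}).
\end{proof}

All estimates derived from (\ref{cav}) compare continuous functions of $(E,E')$. They therefore hold for every pair of energies with small $\omega$.

One such estimate is needed in Section 7. Let $j\ne0$ and $\Psi_1=\min\{1,|\xi_j|+|\xi_j'|\}$. Put $n_j=\av{\xi_j^2+\xi_j'^2}_h^{1/2}$. Then $\|\Psi_1\|_*\le Cn_j$ and $\Psi_1\le1$, so $p_{\Psi_1}(0)\le C\nu^{1/(2-s)}\min\{1,n_j\}$. We have $\av\nu\le C$, $\langle n_j^s\rangle\le C\sigma_j^s$ and $\gamma\le1$, so H\"older's inequality gives
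\begin{equation}\label{tail}
\cP\big[\psi_0^2\phi_0^2\min\{1,|\psi_j/\psi_0|+|\phi_j/\phi_0|\}\big]\le C\sigma_j^c/\omega .
\end{equation}

\section{Reduction to Two Interacting Levels}

We now show that small values of $Q$ are produced by a single cavity level. For $k\in\Lambda\setminus0$ and $e\in(E',E)$, define the two-level counterparts of $A,\xi,\xi',Q$ by
\begin{equation}
\begin{gathered}
\tilde A=A^{S_k,0}(E),\qquad \tilde\xi=u+\frac{\tilde t\,v}{(E-e)|v|^2},\qquad \tilde\xi'=u+\frac{\tilde t\,v}{(E'-e)|v|^2},\\
\tilde Q=\tilde\xi\cdot\tilde\xi'=|u|^2\big(1-T^2/X(e)\big).
\end{gathered}
\end{equation}
For a function $\Phi(A,\xi,\xi')$ put
\begin{equation}\label{two}
\av\Phi_2=\sum_{k}\int_{E'}^Ede\,\av{\gamma\big(A^{S_k',k}(E)\big)\,\Phi(\tilde A,\tilde\xi,\tilde\xi')} .
\end{equation}
Let $\cU=\av{|\xi|^2+|\xi'|^2}_h^{1/2}$. This is a function of the cavity matrix.

\begin{lemma}\label{red}
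Suppose that $|\Phi|\le1$, that $|\nabla\Phi|\le|\xi|+|\xi'|$, and that $\Phi$ vanishes unless $|\xi\cdot\xi'|\le1/2$. Then
\begin{equation}\label{red1}
|\av\Phi-\av\Phi_2|\le C\omega r^{d-c\beta}.
\end{equation}
Moreover, for $L\ge1$,
\begin{equation}\label{red2}
\Pr\big(|Q|\le\tfrac12,\ \cU>L\big)\le C\omega r^d\,(L^{-c}+r^{-c\beta}).
\end{equation}
\end{lemma}

\begin{proof}
For $e_a\in(E',E)$ let $b_a=(h\cdot\chi^a)^2/X(e_a)$ and $\pi_a=b_a/\sum_{a'}b_{a'}$. On $\{Q\le1/2\}$ we have $\sum b_a\ge1/2$. Insert $\sum_{a,k}\pi_a(\chi^a_k)^2=1$ and apply (\ref{SA}):
\begin{equation}\label{exact}
\av\Phi=\sum_k\int_{E'}^Ede\,\av{\gamma\big(A^{\Lambda\setminus0,k}(e)\big)\,\pi_e\,\Phi}.
\end{equation}
In the integrand, $V_k$ is set equal to $A^{\Lambda\setminus0,k}(e)$, and $\pi_e$ is the share of the level $e$. With this value of $V_k$, the equation at the site $k$ and (\ref{Adiff}) give
\begin{equation}\label{schur}
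u^{\Lambda,0}(z)=U(z)+\frac{t(z)\,W(z)}{(z-e)\,W(z)\cdot W(e)},\qquad
A^{\Lambda,0}(z)=A^{\Lambda\setminus k,0}(z)-\frac{t(z)^2}{(z-e)\,W(z)\cdot W(e)} .
\end{equation}
The variables $U,W,t$ and those in (\ref{local}) do not depend on $V_k$, so Lemma~\ref{loc} applies to them unchanged.

\emph{A bound for all $k$.} On the support of $\Phi$ we have $\pi_e\le\min\{1,2t(e)^2/X(e)\}$. Also, $\tilde Q\le1/2$ forces $T^2\ge X(e)/2$. By Lemma~\ref{loc}(a), the $k$-th terms of both (\ref{exact}) and (\ref{two}) are at most $C\omega(\sigma_k/\omega)^s$ in modulus.

Next let $2\le K\le r^{c_0\beta}$, where $c_0\le1/12$ is a small exponent of the same kind as $c$. We show that the two $k$-th terms differ by at most $C\omega K^{-s}$. At a cost $C\omega/K$ we may assume that $e$ is at distance at least $\omega/K$ from $E$ and $E'$. Below, $z$ ranges over $\{E,E',e\}$.

\emph{Strong coupling: $\sigma_k>\omega K^2$.} For small $c_0$, Lemma~\ref{loc} shows that $|W(E)|\le K$ and $|W(z)-W(E)|\le K^{-12}$ outside an event of probability $CK^{-s}$. This event is independent of $H_{0k}$, as are $U$, $W$ and $t-H_{0k}$. By (\ref{schur}), outside this event $Q$ is a quadratic polynomial in $H_{0k}$ whose leading coefficient has modulus at least $1/(C\omega K)^2$. The condition $|Q|\le1/2$ then confines $H_{0k}$ to a set of length $C\omega K$, which has probability at most $C/K$. In (\ref{two}), $|\tilde Q|\le1/2$ forces $|T|\le\omega$, which has probability at most $C(\omega/\sigma_k)^s$ by (\ref{mom}). Thus both terms are at most $C\omega K^{-s}$.

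\emph{Weak coupling: $\sigma_k\le\omega K^2$.} Here $|k|\ge rK^{-2/\alpha}\ge\sqrt r$. Consider the event on which
\begin{itemize}
\item the quantities $|u|$, $|v|$, $\av{|U(z)|^2}_h^{1/2}$, $|\tilde t|/\sigma_k$, $\av{t(z)^2}_h^{1/2}/\sigma_k$, and the norms of the off-diagonal parts of rows $0$ and $k$, are at most $K$;
\item the quantities $|U(z)-u|$, $|W(z)-v|$ and $|t(z)-\tilde t|/\sigma_k$ are at most $K^{-12}$.
\end{itemize}
By Lemma~\ref{loc} and (\ref{mom}), it fails with probability at most $CK^{-s}+CK^{12s}r^{-c\beta}$. This is at most $CK^{-s}$ for small $c_0$. On the event, (\ref{schur}) and $\omega\le K^{-12}$ give
\[
|\xi|+|\xi'|+\cU\le CK^4,\qquad |\xi-\tilde\xi|+|\xi'-\tilde\xi'|\le CK^{-8},
\]
\[
|A-\tilde A|+\big|A^{\Lambda\setminus0,k}(e)-A^{S_k',k}(E)\big|\le CK^{-5}.
\]
Since $\tilde\xi-\tilde\xi'$ is parallel to $v$, the component of $\xi-\xi'$ orthogonal to $W(e)$ has norm at most $CK^{-8}$. By (\ref{Q}) and $X\le\omega^2/4$, its squared norm is at least $4\sum_{e_a\ne e}b_a$. Hence $1-\pi_e\le CK^{-16}$ on the support of $\Phi$. The two integrands therefore differ by at most $C/K$ on the event, as required.

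Summing over $k$ with (\ref{sum}) gives $|\av\Phi-\av\Phi_2|\le C\omega r^dK^{-c}$. The choice $K=r^{c_0\beta}$ proves (\ref{red1}).

For (\ref{red2}), use (\ref{exact}) with the indicator of the event in place of $\Phi$. The bound for all $k$ and the strong coupling bound remain valid, and the former settles the case of bounded $L$. For large $L$ take $K=\min\{r^{c_0\beta},(L/C)^{1/4}\}$. Then the indicator vanishes on the event of the weak coupling case, and (\ref{sum}) applies again.
\end{proof}

\section{Generic Result for the Sum of the Virial Expansion}

The dressed levels (\ref{local}) hybridize into the orthonormal pair
\[
\psi^\theta=\hat u\cos\theta+\hat v\sin\theta,\qquad \phi^\theta=\hat u\sin\theta-\hat v\cos\theta .
\]
We define their contribution by
\begin{equation}\label{Tk}
\cT_k[f]=\av{w_k\,\hat u_0^2\int_{-\pi/2}^{\pi/2}\!d\theta\;\omega\,\gamma_{\varsigma_k}(\omega\sin\theta\cos\theta)\,\sin^2\!\theta\cos^2\!\theta\;
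f\Big(\frac{\psi^\theta}{\psi_0^\theta},\frac{\phi^\theta}{\phi_0^\theta}\Big)} .
\end{equation}
For bounded continuous $f$ this is continuous in $(E,E')$, by dominated convergence.

\begin{theorem}\label{main}
Let $\alpha>d$, $\kappa\ge0$ and $0<B\le B_0(d,\alpha)$. There is $\delta=\delta(d,\alpha)>0$, with $\delta\to\infty$ as $\alpha\to\infty$, for which the following holds. Let $f(\xi,\xi')$ be a locally Lipschitz function on $\{\xi_0=\xi_0'=1\}$ with $|f|\le1$ and $|\nabla f|\le|\xi|+|\xi'|$. Then, for every finite $\Lambda\ni0$ and all energies with $0<E-E'\le\omega_0$,
\begin{equation}
\Big|\,\cP\big[\psi_0^2\phi_0^2\,f(\psi/\psi_0,\phi/\phi_0)\big]-\sum_{k\in\Lambda\setminus0}\cT_k[f]\,\Big|\le Cr^{d-\delta}.
\end{equation}
The constants $C$ and $\omega_0>0$ depend only on $d,\alpha,\kappa,B$.
\end{theorem}

\begin{proof}
Let $\Psi=\gamma(A)f(\xi,\xi')$. We have $\cL A=-2\,\cL h\cdot\xi$, and $\cL h$ has covariance at most that of $h$. Hence $\|\Psi\|_*\le C\cU^2$. Fix a smooth probability density $\varphi$ supported in $[-1/2,1/2]$, and put $\varphi_\eta(y)=\varphi(y/\eta)/\eta$. Let $0<\eta\le\eta_0<1$ and $L\ge1$.

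We first replace the density at $Q=0$ by its smoothed version. If $\cU\le L$, then (\ref{pbound}) gives
\[
\big|p_\Psi(0)-\av{\varphi_\eta(Q)\Psi}_h\big|\le CL^2\nu\,\eta^{1-s}.
\]
If $\cU>L$, we use $|p_\Psi|\le p_1$ and (\ref{pbound}) for the constant function $1$. Both $|p_\Psi(0)|$ and $|\av{\varphi_\eta(Q)\Psi}_h|$ are then at most $\av{\varphi_{\eta_0}(Q)}_h+C\nu\eta_0^{1-s}$. Lemma~\ref{rep} and (\ref{red2}) yield
\begin{equation}\label{e1}
\big|\av{p_\Psi(0)}-\av{\varphi_\eta(Q)\Psi}\big|\le C\omega r^d\Big(L^2\eta^{1-s}+\eta_0^{1-s}+\frac{L^{-c}+r^{-c\beta}}{\eta_0}\Big).
\end{equation}
Next we apply (\ref{red1}) to a constant multiple of $\eta^2\varphi_\eta(Q)\Psi$:
\begin{equation}\label{e2}
\big|\av{\varphi_\eta(Q)\Psi}-\av{\varphi_\eta(Q)\Psi}_2\big|\le C\omega r^{d-c\beta}\eta^{-2}.
\end{equation}

It remains to remove the smoothing from the two-level expression. Fix $k$, $e$, $H_{S_k}$ and $H_{S_k'}$, and write $X=X(e)$. The density of $\tilde Q$, weighted by $f$, is
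\[
q(y)=\sum_\pm\frac{|T|\,\gamma_{\varsigma_k}(T)\,f(\tilde\xi,\tilde\xi')}{2(|u|^2-y)},\qquad T=\pm\sqrt{X\,(1-y/|u|^2)} .
\]
For $|y|\le1/2$ the derivative of $\ln|T|$ is bounded, and $|\tilde\xi|^2+|\tilde\xi'|^2\le C|u|^2\omega^2/X$. Therefore
\[
|q(y)-q(0)|\le C\min\big\{1,\ \varsigma_k/\sqrt X,\ |y|\,|u|^2\omega^2/X\big\}.
\]
For $|y|\le\eta$, averaging and integrating over $e$ gives at most $C\omega\min\{(\sigma_k/\omega)^s,\eta^{s/2}\}$.

At $y=0$ substitute $E-e=\omega\cos^2\theta$ and $T=\omega\sin\theta\cos\theta$. Then $|de|=2|T|\,d\theta$, $\tilde\xi=\psi^\theta/\psi_0^\theta$ and $\tilde\xi'=\phi^\theta/\phi_0^\theta$. Since $|u|^{-2}=\hat u_0^2$, we find $\int de\av{w_k\,q(0)}=\omega\cT_k[f]$. By (\ref{sum}),
\begin{equation}\label{e3}
\Big|\av{\varphi_\eta(Q)\Psi}_2-\omega\sum_k\cT_k[f]\Big|\le C\omega r^d\eta^c .
\end{equation}

Take a common $c$ in (\ref{e1})--(\ref{e3}) and choose $\eta=r^{-c\beta/4}$, $L=\eta^{-(1-s)/4}$ and $\eta_0=L^{-c/2}$. Every error is then at most $C\omega r^{d-c'\beta}$, with an exponent $c'$ of the same kind as $c$. The theorem follows from (\ref{cav}), with $\delta=c'(\alpha-d)/2$.
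\end{proof}

\subsection{Distant Pairs of Levels}\label{distant}

We collect the facts needed to evaluate (\ref{Tk}). From now on $E$ and $E'$ tend to a fixed energy $E_0$, with $\omega>0$.

By Lemma~\ref{loc}(b), the pair $(u^{S,0}(E),A^{S,0}(E))$ converges in probability to a limit $(u^\infty,A^\infty)$ as $S\uparrow\Z^d$ and $E\to E_0$. By (\ref{SA}),
\begin{equation}
\rho=\av{\gamma(A^\infty)},\qquad P_2=\rho^{-1}\av{\gamma(A^\infty)\,(\hat u_0^\infty)^2}
\end{equation}
are the exact density of states per site and the mean inverse participation ratio at $E_0$. Both are positive, and $P_2<1$. Lemma~\ref{loc}(a) shows that $\rho\to\gamma(E_0)$ and $P_2\to1$ as $B\to0$.

Suppose that $|k|$ and the distances of $0$ and $k$ from $\Z^d\setminus\Lambda$ tend to infinity, with $k/|k|\to n$. Then $u$ and the translate of $v$ by $-k$ converge in law, together with their $A$'s, to independent copies $u^\infty,v^\infty$. For $|i|,|j|\le|k|/3$, the ratio $\sigma_{k+j-i}/\sigma_k$ is at most $3^\alpha e^{\kappa(|i|+|j|)}$, and it tends to $e^{\kappa n\cdot(i-j)}$. The series $\sum_i\langle|e^{\kappa|i|}u_i|^s\rangle$ converges uniformly by Lemma~\ref{loc}(a). Hence, jointly with the other variables,
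\begin{equation}\label{Theta}
\varsigma_k/\sigma_k\to\Theta(n),\qquad \Theta(n)^2=\sum_{i,j}e^{2\kappa n\cdot(i-j)}(\hat u_i^\infty)^2(\hat v_j^\infty)^2\in(0,\infty).
\end{equation}
In particular, $\Theta=1$ if $\kappa=0$.

For $f=1$ the angular integral in (\ref{Tk}) equals $g(\omega/\varsigma_k)$. Using $\sin^2\theta\cos^2\theta=(1-\cos4\theta)/8$, we find
\begin{equation}\label{g}
g(y)=\frac{\sqrt{2\pi}}4\,\bar y\,e^{-\bar y^2}\big[I_0(\bar y^2)-I_1(\bar y^2)\big],\qquad \bar y=y/4 .
\end{equation}
This is the combination of modified Bessel functions found in \cite{KYC}. Since $g(y)\le C\min\{y,y^{-2}\}$, (\ref{mom}) gives
\begin{equation}\label{dom}
\av{g(\omega/\varsigma_k)}\le C\min\{\sigma_k/\omega,\ \omega/\sigma_k\}^s .
\end{equation}

Finally, put $P(u)=\sum_j\hat u_j^4$ and $Z_k=w_k\hat u_0^2/(P(u)+P(v))$. Let $Z$ be the limit of $Z_k$ in law. We claim that for $\alpha>3d$
\begin{equation}\label{Z}
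\av{Z_k^2}\le C,\qquad \av Z=\rho^2/2 .
\end{equation}
Indeed, $Z_k^2\le1/P(u)$. With probability at least $1-C\ell^{-\beta}$, half of the weight of $\hat u$ lies within distance $\ell$ of $0$, and then $1/P(u)\le C\ell^d$. Since $\beta>d$, the first claim follows.

For the second, sum (\ref{SA}) over all sites $p$ of a cube, divide by its volume and let the cube grow. For bounded continuous $F$ this gives
\[
\av{\gamma(A^\infty)\,(\hat u_0^\infty)^2\,F(P(u^\infty))}=\av{\gamma(A^\infty)\,P(u^\infty)\,F(P(u^\infty))},
\]
because both sides are the mean of $\sum_aP(\chi^a)F(P(\chi^a))\delta(E_0-e_a)$ per site. So $(\hat u^\infty_0)^2$ may be replaced by $P(u^\infty)$ in $\av Z$. Symmetrizing in $u^\infty$ and $v^\infty$ gives $\rho^2/2$.

\section{Application to the Localized PLBRMT}

In this section $\kappa=0$. We write $\Omega_d$ for the volume of the unit ball. A statement ``in infinite volume'' holds for every limit point, at fixed energies, along cubes $\Lambda\uparrow\Z^d$ centred at $0$. The limit $E,E'\to E_0$ is taken afterwards.

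\subsection{The LDOS Correlation Function}

\begin{corollary}\label{ldos}
Let $\kappa=0$, $\alpha>d$, $B\le B_0(d,\alpha)$ and $a=d/\alpha$. In infinite volume,
\begin{equation}\label{Cres}
\mathcal C\sim\rho^2P_2\sum_{k\ne0}g(\omega/\sigma_k)\sim\mathcal K\,\rho^2P_2\Big(\frac B\omega\Big)^{a},
\end{equation}
where
\[
\mathcal K=\frac{a\,\Omega_d\,2^{a/2-1}\,\Gamma(\frac{1+a}2)\,\Gamma(1-\frac a2)^2}{\sqrt\pi\;\Gamma(2-a)} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{main} with $f=1$. By (\ref{dom}) we may let $\Lambda\uparrow\Z^d$ in the sum term by term. If $k/r\to x\ne0$, then (\ref{Theta}) gives $\cT_k[1]\to\rho^2P_2\,g(|x|^\alpha)$. The bound (\ref{dom}) provides the integrable majorant $C\min\{1,|x|^{-\alpha s}\}$. Hence both $r^{-d}\mathcal C/(\rho^2P_2)$ and $r^{-d}\sum_kg(\omega/\sigma_k)$ tend to
\[
a\Omega_d\int_0^\infty y^{a-1}g(y)\,dy=a\Omega_d\int_0^\infty y^a\gamma(y)\,dy\int_{-\pi/2}^{\pi/2}|\sin\theta\cos\theta|^{1-a}d\theta=\mathcal K .
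\]
It remains to note that $r^d=(B/\omega)^a$.
\end{proof}

At the band centre, the two-level term of \cite{KYC} is $(2\pi)^{-1}\sum_kg(\omega/\sigma_k)$. All other orders of the VE together multiply it by $2\pi\rho^2P_2$, which is strictly less than one. As a check on the constant, put formally $a=d=1$. Then $\mathcal K=\sqrt{2\pi}$, and the normalization $B\to B/\sqrt2$ of \cite{KYC} gives the energy scale $\sqrt\pi B$ found there.

\subsection{The Spectral Correlation Function}

Level repulsion is visible when the size of the system is comparable to $r$. In the next two corollaries $\alpha_0(d)$ is a sufficiently large constant, which we do not compute.

\begin{corollary}\label{spec}
Let $\kappa=0$, $\alpha\ge\alpha_0(d)$ and $B\le B_0(d,\alpha)$. Let $E,E'\to E_0$, and let $\Lambda$ be a cube whose side divided by $r$ stays in a compact subset of $(0,\infty)$. Then
\begin{equation}\label{Rres}
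\mathcal R\sim\rho^2\sum_{p\ne q}\sqrt{2\pi}\,\bar\omega_{pq}\,e^{-\bar\omega_{pq}^2}I_0(\bar\omega_{pq}^2),\qquad \bar\omega_{pq}=\frac{\omega}{4\sigma_{p-q}} .
\end{equation}
\end{corollary}

\begin{proof}
Put $m_j=\psi_j\phi_j$ and $J_{pq}=\psi_p^2\phi_q^2-\psi_q^2\phi_p^2$. Normalization gives
\[
1=Y+\frac12\sum_{p\ne q}|J_{pq}|,\qquad Y=\sum_{i,j}\min\{\psi_i^2\phi_j^2,\ \psi_j^2\phi_i^2\}.
\]
The right side of (\ref{Rres}) is of order $|\Lambda|^2$, and the contributions of single pairs found below are uniformly bounded. It therefore suffices to evaluate them for sites whose distances from each other and from the boundary are at least $\varepsilon r$, with $\varepsilon>0$ fixed.

Write $\cP[Y]=\sum_p\cP[m_p^2f]$ with $f=Y/|m|^2$. This $f$ is unchanged by rescaling either vector, and $|m|\ge1$ when both vectors equal $1$ at $p$. Each term of $Y$ is at most $|m_im_j|$, and its gradient is at most $C|m|(|\xi|+|\xi'|)$. So $f/(C|\Lambda|^2)$ satisfies the hypotheses of Theorem~\ref{main}, with $p$ as the origin. The total error is $O(|\Lambda|^3r^{d-\delta})$, which is $o(|\Lambda|^2)$ when $\delta>2d$.

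For the pair $\psi^\theta,\phi^\theta$ we have $Y=1-|\cos2\theta|$ and $|m|^2=\sin^2\theta\cos^2\theta\,(P(u)+P(v))$. By (\ref{Theta}) and (\ref{Z}), the ordered pair $(p,q)$ contributes
\begin{equation}\label{Ypart}
\frac{\rho^2}2\int_{-\pi/2}^{\pi/2}d\theta\;\omega\,\gamma_{\sigma_{p-q}}(\omega\sin\theta\cos\theta)\,(1-|\cos2\theta|)+o(1).
\end{equation}

For the other part, translate $(p,q)$ to $(0,k)$. The Jacobian of $(V_0,V_k)\mapsto(E_a,E_b)$ is $J_{0k}$. By the area formula, for almost all energies $\cP[|J_{0k}|]$ is the mean of $\sum\gamma(V_0)\gamma(V_k)$, where the sum runs over the solutions of
\[
\big(A^{\Lambda\setminus k,0}(z)-V_0\big)\big(A^{\Lambda\setminus0,k}(z)-V_k\big)=t(z)^2,\qquad z=E,E'.
\]
Let $D_0=\omega\,U(E)\cdot U(E')$ and $D_k=\omega\,W(E)\cdot W(E')$; both are almost surely nonzero. Write the two brackets at $z=E$ as $D_0x$ and $D_ky$. By (\ref{Adiff}) the equations become
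\[
xy=\frac{t(E)^2}{D_0D_k},\qquad(1-x)(1-y)=\frac{t(E')^2}{D_0D_k},
\]
and they have at most two solutions.

By Lemma~\ref{loc}, both right sides equal $T^2/\omega^2+o(1)$ in probability, uniformly in $E$. The limiting system has two simple solutions in $[0,1]^2$ if $2|T|<\omega$, and no real solution if $2|T|>\omega$. For these solutions $V_0$ and $V_k$ differ by $o(1)$ from the arguments of $\gamma$ in $w_k$. Also, $T/\sigma_k$ is asymptotically standard normal and independent of $w_k$. Hence
\[
\tfrac12\cP[|J_{0k}|]=\rho^2\int_{-\omega/2}^{\omega/2}\gamma_{\sigma_k}(T)\,dT+o(1),
\]
and continuity extends this to all energies. The substitution $T=\omega\sin\theta\cos\theta$ shows that this term cancels the term with $|\cos2\theta|$ in (\ref{Ypart}). The remaining integral is the summand of (\ref{Rres}).
\end{proof}

After division by $(\rho|\Lambda|)^2$, (\ref{Rres}) is the two-level formula of \cite{KYC} for the shifted correlator $R_2^+$, written for the present variances. In this regime it is thus exact at fixed $B$, once the exact mean level spacing is used.

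\section{Application to Exponentially Decaying Hopping}

At zero temperature and Fermi energy $E_0$, the Kubo--Greenwood conductivity in units $e=\hbar=1$ is
\[
\Sigma(\omega)=\pi\omega\int_{E_0}^{E_0+\omega}\mathcal M(E,E-\omega)\,dE .
\]

\begin{corollary}\label{mott}
Let $\kappa>0$, $d\ge2$, $\alpha\ge\alpha_0(d)$ and $B\le B_0(d,\alpha)$. In infinite volume, as $\omega\to0$,
\begin{equation}
\mathcal C\sim\frac{d\,\Omega_d\,\rho^2P_2}{2\kappa^d}\,\ln^{d-1}\frac1\omega,\qquad
\Sigma(\omega)\sim\frac{\pi\Omega_d\,\rho^2}{4\kappa^{d+2}}\;\omega^2\ln^{d+1}\frac1\omega .
\end{equation}
\end{corollary}

\begin{proof}
Now $r\sim\kappa^{-1}\ln(1/\omega)$. We use the variables $n=k/|k|$ and $x=|k|-r$. The right side of (\ref{dom}) is at most $Ce^{-\kappa s|x|}$, and $\omega/\sigma_k=e^{\kappa x}(1+o(1))$ for bounded $x$.

The lattice points, each with weight $r^{1-d}$, converge vaguely in these variables to $dn\,dx$, where $dn$ is the surface measure. To see this, apply Poisson summation to a smooth compactly supported function of $(n,x)$. By stationary phase, the nonzero frequencies contribute $O(r^{(d-1)/2})$, which is $o(r^{d-1})$ for $d\ge2$. Moreover,
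\begin{equation}\label{half}
\int_{-\infty}^\infty g(e^{\kappa x}/\Theta)\,dx=\frac1\kappa\int_0^\infty g(y)\frac{dy}y=\frac1{2\kappa}
\end{equation}
for every $\Theta>0$, so the random factor (\ref{Theta}) drops out. It follows that $\sum_k\cT_k[1]\sim\rho^2P_2\,d\,\Omega_dr^{d-1}/(2\kappa)$. For $\delta>1$, Theorem~\ref{main} gives the first claim.

For the second, put $m_j=\psi_j\phi_j$ again. Since $\sum_jm_j=0$,
\[
\mathcal M=\frac1{|\Lambda|}\sum_p\cP[m_p^2f_p],\qquad f_p=\frac{\big(\sum_j(j-p)_1\,m_j\big)^2}{|m|^2}.
\]
Take $p$ as the origin. Let $c_1$ be a positive lower bound for the exponent in (\ref{tail}) when $\alpha\ge2d$, and put $R=r^{2/c_1}$. We have $m_j^2/|m|^2\le\min\{1,|\psi_j/\psi_0|+|\phi_j/\phi_0|\}$. The Cauchy--Schwarz inequality and (\ref{tail}) give
\[
\cP\Big[\frac{m_0^2}{|m|^2}\Big(\sum_{|j|>R}|j||m_j|\Big)^2\Big]\le\frac C\omega\sum_{|j|>R}|j|^{d+3}\sigma_j^{c_1}\le Cr^{2(2d+3)/c_1-\alpha},
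\]
which tends to zero for large $\alpha$. By the triangle inequality in $L^2$, we may thus restrict the sum in the numerator of $f_0$ to $|j|\le R$. Call the resulting function $f$. Theorem~\ref{main} applies to $f/(CR^{d+2})$, and the error $CR^{d+2}r^{d-\delta}$ tends to zero for large $\alpha$.

For the pair $\psi^\theta,\phi^\theta$, the vector $m$ is proportional to $(\hat u_j^2-\hat v_j^2)_j$. Hence
\[
\cT_k[f]=\av{Z_k\,d_k^2\,g(\omega/\varsigma_k)},\qquad d_k=\sum_{|j|\le R}j_1(\hat v_j^2-\hat u_j^2).
\]
Here $|d_k|\le2|k|$. By (\ref{dom}) and (\ref{Z}), $\cT_k[f]\le C|k|^2e^{-\kappa s|x|/2}$, uniformly in $\Lambda$. So the sites $p$ near the boundary are negligible as $\Lambda\uparrow\Z^d$, and dominated convergence applies to the sum over $k$. For bounded $x$, Lemma~\ref{loc}(a) shows that $d_k/r-n_1\to0$ in probability. With (\ref{Z}) and (\ref{half}) we obtain
\[
\mathcal M\sim\frac{\rho^2}2\,\frac{r^{d+1}}{2\kappa}\int n_1^2\,dn=\frac{\rho^2\,\Omega_d\,r^{d+1}}{4\kappa}.
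\]
This holds however $E$ and $E'$ approach $E_0$, and the error bounds are uniform in $E$. We may therefore integrate over $E\in[E_0,E_0+\omega]$, which gives the claim.
\end{proof}

The first formula proves, for this ensemble, the logarithmic enhancement of eigenfunction correlations in $d>1$ described in \cite{CK}. The second has the exponent $d+1$ predicted in \cite{Mott,KLP}. The rigorous upper bound of \cite{KLM}, which is for the Anderson model, has the exponent $d+2$.

\section{Conclusions}

For orthogonal almost diagonal ensembles with $\alpha>d$ and small fixed $B$, we have expressed the full local two point functions at small $\omega$ through pairs of dressed levels, with an error bound uniform in the matrix size. For the PLBRMT the two-level term of \cite{KYC} gives the correct singularity of the LDOS correlator, and all higher orders combine into the amplitude in (\ref{Cres}). For large $\alpha$ the error is small enough to determine also the level repulsion (\ref{Rres}) and, with an exponential cut-off and $d\ge2$, the constant in Mott's law.

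The proof needs $\sum_k|k|^{-\alpha s}<\infty$ for some $s<1$, so it does not reach the critical ensemble $\alpha=d$. There $P_2$ is expected to vanish in infinite volume, and the dressing should depend on the scale. The proof also uses the dominance of a single long hop between the two levels, so it does not cover hopping of finite range.

\appendix
\section{Proof of the Localization Estimates}

We use the fractional moment method \cite{AM} in its self-avoiding walk form \cite{Hund}. Let $G^S=(z-H_S)^{-1}$. For $j\ne p$ we have $u_j^{S,p}=\sum_{l\ne p}H_{pl}G_{lj}^{S\setminus p}$, and $G_{lj}^S=G_{ll}^Su_j^{S,l}$. Iteration gives
\begin{equation}\label{walk}
u_j^{S,p}=\sum_{p=x_0,x_1,\dots,x_n=j}\ \prod_{i=1}^nH_{x_{i-1}x_i}\,G_{x_ix_i}^{S\setminus\{x_0,\dots,x_{i-1}\}},
\end{equation}
where the sum runs over self-avoiding walks in $S$.

In the same way, $t(z)$ is a sum over walks from $0$ to $k$, with the last Green's function omitted and with $k$ removed from all the sets. Expanding $v_j=\sum_{l\ne k}G_{jl}^{S_k'\setminus k}H_{lk}$ from the site $j$ shows that $\tilde t$ has the same form. Its walks stay in $S_k$, jump once, and then stay in $S_k'$. Its Green's functions are restricted to the respective ball.

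\emph{Single walks.} The $i$-th Green's function in (\ref{walk}) has the form $1/(y-V_{x_i})$, with $y$ independent of $V_{x_0},\dots,V_{x_i}$. Integrate successively over $V_{x_1},V_{x_2},\dots$, and then over the hopping entries. For $0<q<1$, the $q$-th moment of a term is then at most $K_q^n\prod_i\sigma_{x_i-x_{i-1}}^q$, where $K_q$ depends only on $q$. The same argument applies to any partial product.

\emph{Sums over walks.} Give a walk the weight $K^n\prod_i\sigma_{x_i-x_{i-1}}^s$, where $K$ depends only on $s$. Choose $B_0$ so that $KB_0^s\sum_{x\ne0}|x|^{-\alpha s}\le1/2$. We claim that the total weight is at most
\begin{enumerate}
\item[(i)] $C\sigma_k^s$, for the walks from $0$ to $k$;
\item[(ii)] $C\sigma_k^s\ell^{-\beta}$, for those among them whose steps, apart from one longest step, have total length greater than $\ell$;
\item[(iii)] $C\ell^{-\beta}$, for the walks from $0$ with arbitrary endpoint and total length greater than $\ell$.
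\end{enumerate}
For a walk from $0$ to $k$, the exponential factors multiply to at most $e^{-\kappa s|k|}$. The longest step has length at least $|k|/n$ and is determined by its position and the other steps. Summing freely over the other steps gives at most $Cn^{1+\alpha s}2^{-n}\sigma_k^s$, which proves (i). In (ii) and (iii), one freely summed step is longer than $\ell/n$. This gives an additional factor $Cn^{1+\beta}\ell^{-\beta}$.

Part (a) of Lemma~\ref{loc} follows from (i) and the subadditivity of $|\cdot|^s$. The same argument bounds by $C\sigma_{j-x}^s$ the $s$-th moments of $G_{xj}^S$ and, for $j\notin S$, of $\sum_{i\in S}G_{xi}^SH_{ij}$.

\emph{Change of volume and energy.} Let $S_0$ be the part of $S$ within distance $\ell/2$ of $x$. The resolvent identity gives
\[
G_{xx}^S-G_{xx}^{S_0}=\sum_{j\in S\setminus S_0}\Big(\sum_{i\in S_0}G_{xi}^{S_0}H_{ij}\Big)G_{jx}^S,\qquad
G_{xx}^S(z)-G_{xx}^S(z')=(z'-z)\sum_jG_{xj}^S(z)G_{jx}^S(z').
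\]
Suppose that $S$ and $S'$ coincide within distance $\ell/2$ of $x$. The Cauchy--Schwarz inequality, applied term by term, yields
\begin{equation}\label{diag}
\big\langle|G_{xx}^S(z)-G_{xx}^{S'}(z')|^{s/2}\big\rangle\le C\epsilon,\qquad \epsilon=\ell^{-\beta}+|z-z'|^{s/2}.
\end{equation}

Now consider a walk which occurs in two expansions, and suppose that (\ref{diag}) applies to each of its Green's functions. Let $\Delta$ be the difference of the two terms divided by $\prod_i\sigma_{x_i-x_{i-1}}$. Telescoping writes $\Delta$ as a sum of at most $n$ products of four factors: the normalized hopping entries, the Green's functions before the $i$-th, the difference (\ref{diag}), and the Green's functions after the $i$-th. H\"older's inequality gives $\langle|\Delta|^{s/8}\rangle\le CK^n\epsilon^{1/4}$. We also have $\langle|\Delta|^{(1+s)/2}\rangle\le2K^n$. Interpolation between these exponents gives
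\begin{equation}\label{Delta}
\av{|\Delta|^s}\le CK^n\epsilon^c,
\end{equation}
where $K$ still depends only on $s$.

For part (b), bound the $s$-th power of the norm by the sum of the $s$-th powers of the components. The walks of total length at most $\ell/2$ occur in both expansions and satisfy (\ref{Delta}). Their sum is controlled by (i), and the other walks by (iii).

For part (c), take the walks whose steps, apart from the longest one, have total length at most $|k|/6$. They stay within $|k|/6$ of $0$ before the longest step, and within $|k|/6$ of $k$ after it. So they occur in both $t(z)$ and $\tilde t$, and they satisfy (\ref{Delta}) with $\ell=|k|/3$. Their sum is controlled by (i), and the other walks by (ii). This completes the proof of Lemma~\ref{loc}. \qed

\end{document}
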